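# A Square-Root Threshold for Submodular Selection with Conflicts in the Value-Query Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Lee, Jegelka and Darrell select visual patterns by maximizing a monotone submodular function over the independent sets of a conflict graph, and they guarantee a $1/(\Delta+2)$ fraction of the optimum at maximum degree $\Delta$. We determine the best exponent of $\Delta$ when the graph is known, computation is unlimited, and the objective may be evaluated polynomially many times. The exponent is $1/2$. A randomized algorithm obtains a $1/(10\sqrt\Delta)$ fraction in expectation. For every large fixed $\Delta$, no algorithm guarantees more than $2^{O(\log^{2/3}\Delta)}/\sqrt\Delta$, even for matroid rank functions. The lower bound is unconditional and rests on a higher-order version of the Balcan–Harvey matroids.

## 1 Introduction

Selecting informative items often comes with a rule against redundant pairs. In the object discovery method of Song et al. [20], the items are image patches, a covering function measures their value, and a graph records which pairs overlap too much. Their Lemma 1 shows that greedy selection obtains a $1/(\Delta+2)$ fraction of the optimum, where $\Delta$ is the maximum degree of the graph. The proof writes the constraint as an intersection of $\Delta+1$ matroids, and it applies to every monotone submodular objective.

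There are two obstacles to improving this guarantee. The first is computation, since large independent sets are hard to find. The second is information, since a submodular function has exponentially many values and an algorithm sees few of them. The first obstacle is already present for linear objectives. The second is not, and it remains even if we have a perfect solver for weighted independent set.

Here we measure the second obstacle. With such a solver, polynomially many evaluations give a $1/(10\sqrt\Delta)$ fraction of the optimum. For general matroid intersections, a loss linear in the number of matroids is unavoidable in the oracle model [19]. Passing from the graph to its matroids therefore discards useful structure.

Our main contribution is a lower bound with the same exponent. For each large fixed $\Delta$ and infinitely many sizes $n$, even $2^{2^{\sqrt{\log n}}}$ evaluations cannot guarantee more than a $\Delta^{-1/2+o(1)}$ fraction. We prove a two-parameter statement: if the fractional chromatic number is also bounded by $\chi$, the best fraction is $\min\{\sqrt\Delta,\chi\}^{-1+o(1)}$.

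These results concern queries to a general monotone submodular function. Our algorithm may take exponential time. Our hard objectives are matroid rank functions, and we claim no lower bound for explicitly given covering functions.

### 1.1 Related work

**Selection with conflicts.** The guarantee in [20] follows from Fisher, Nemhauser and Wolsey [11]. Later algorithms for matroid intersections, such as [10], improve the constant but keep the linear dependence. For graphs, maximizing cardinality beyond an $O(\log^2\Delta/\Delta)$ fraction is NP-hard under randomized reductions [3, 6]. Our algorithm therefore has no polynomial-time counterpart for large $\Delta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Query complexity.** With unlimited computation, the sketches of Goemans et al. [12] handle any known constraint with loss $\tilde O(\sqrt n)$. The welfare lower bound of [16] gives a constant-factor barrier on disjoint cliques. We know of no earlier determination of the exponent of $\Delta$.

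The closest work is [19, Section 11], which shows that the optimal loss for the intersection of $p$ matroids is $(1/4+o(1))p$ with polynomially many independence queries. It hides one of many polynomial solutions to a system of tests by means of a matroid of Balcan and Harvey [4]. Our lower bound has the same overall plan. Controlling the degree, however, requires sets of density about $1/N$ whose ranks can differ by a factor of nearly $N$. For sets that overlap like random sets, the construction of [4] gives a factor of about $\sqrt N$. We reach $N^{1-o(1)}$ by also lowering the ranks of intersections.

**Sunflowers and local tests.** Our matroid construction borrows Razborov's idea of replacing a sunflower by its core [17], with a spread condition in the style of [1]. Our graph is of the type introduced in [9]. Its test combines low-degree testing [2, 13] with the long code [5], and makes many checks on few free bits as in [14, 18]. We reduce the degree by sampling tests, as is done for example in [15].

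## 2 Approach

We first state the results and give the algorithm. We then construct the objectives for the lower bound. Section 3 constructs the graphs and combines the two.

**Problem and results.** Let $G$ be a known graph on a set $V$ of $n$ vertices. Let $F:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $F(\emptyset)=0$, and put
$$\mathrm{OPT}=\max\{F(S): S\text{ is independent in }G\}.$$
An algorithm may adaptively query $F$ on arbitrary subsets of $V$, and it must return an independent set. Throughout, "independent set" refers to the graph, and logarithms have base two.

The fractional chromatic number of $G$ is at most $\chi$ if some random independent set contains each vertex with probability at least $1/\chi$. For $\Delta,\chi\ge1$, let $\mathcal C(\Delta,\chi)$ be the class of such graphs with maximum degree at most $\Delta$, and let
$$\rho=\min\{\sqrt\Delta,\chi\}.$$
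The choice $\chi=\Delta+1$ includes all graphs of maximum degree at most $\Delta$ and gives $\rho=\sqrt\Delta$.

**Theorem 1.** *There is a randomized algorithm, using $\mathrm{poly}(n)$ queries and unlimited computation, whose output has expected value at least $\mathrm{OPT}/(10\rho)$ on every graph in $\mathcal C(\Delta,\chi)$.*

**Theorem 2.** *There are absolute constants $c_0,\rho_0$ such that the following holds whenever $\rho\ge\rho_0$. For infinitely many $n$, there are an $n$-vertex graph in $\mathcal C(\Delta,\chi)$ and a distribution over matroid rank functions, all with the same positive optimum, on which every randomized algorithm making at most $2^{2^{\sqrt{\log n}}}$ queries has expected value at most*
$$\frac{2^{c_0\log^{2/3}\rho}}{\rho}\cdot\mathrm{OPT}.$$

**Rounding a fractional solution.** The algorithm finds a good mixture of independent sets. It then treats vertices of large and small probability separately.

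*Proof. (Theorem 1)* Order $V$, write $S_{<v}$ for the elements of $S$ before $v$, and put $F(v\mid S)=F(S\cup\{v\})-F(S)$. Submodularity and monotonicity give $F(I)\ge\sum_{v\in I\cap H}F(v\mid H_{<v})$ for all sets $I,H$. Hence, for fixed $H$ and random $I$,
$$\Pr[v\in I]\ge p\ \text{ for all }v\in H\quad\Longrightarrow\quad\mathbb E F(I)\ge pF(H).\tag{1}$$
With $H=V$, this shows that sampling from a fractional coloring achieves $\mathrm{OPT}/\chi$. It remains to achieve $\mathrm{OPT}/(10\sqrt\Delta)$.

Let $\tilde F(y)$ be the expected value of a set that contains each $v$ independently with probability $y_v$. We use the continuous greedy theorem [7, 8] in the following form. Suppose linear functions can be maximized over a down-closed polytope $P\subseteq[0,1]^V$ containing the unit vectors. Then polynomially many queries suffice to find $y\in P$ with $\mathbb E\tilde F(y)\ge\frac12\max\{F(S):\mathbf 1_S\in P\}$. Apply this to the convex hull of the independent sets, and condition on $y$.

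Let $H=\{v:y_v\ge1/\sqrt\Delta\}$, and obtain $y'$ from $y$ by setting the coordinates in $H$ to zero. Then $\tilde F(y)\le F(H)+\tilde F(y')$. Our first candidate is a random independent set $I$ with marginals $y$. By (1), $\mathbb EF(I)\ge F(H)/\sqrt\Delta$.

The second candidate uses contention resolution [8]. Let $R$ contain each $v$ independently with probability $y'_v/(2\sqrt\Delta)\le1/(2\Delta)$. This is a subsample of a set drawn according to $y'$, so (1) gives $\mathbb EF(R)\ge\tilde F(y')/(2\sqrt\Delta)$. Let $S$ consist of the vertices of $R$ with no neighbor in $R$. Writing $\Gamma(v)$ for the neighbors of $v$, we have
$$F(S)\ge\sum_{v\in S}F\big(v\mid R_{<v}\setminus\Gamma(v)\big).$$
The event $v\in S$ is independent of $R_{<v}\setminus\Gamma(v)$ and has probability at least $\frac12\Pr[v\in R]$. Also $F(v\mid R_{<v}\setminus\Gamma(v))\ge F(v\mid R_{<v})$. Thus $\mathbb EF(S)\ge\frac12\mathbb EF(R)$, and
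$$\tilde F(y)\le\sqrt\Delta\,\mathbb EF(I)+4\sqrt\Delta\,\mathbb EF(S).$$
Return the better of $I$ and $S$. ∎

**Matroids with many overlapping sets of low rank.** Let $(A_x)_{x\in X}$ be a finite family of subsets of $V$. For $W\subseteq X$, put $A_W=\bigcap_{x\in W}A_x$, with $A_\emptyset=V$. The next lemma lets us choose freely which of these sets to make low in rank. It places no bound on $|X|$.

**Lemma 1.** *Let $d\ge2$ be an integer, let $0<\lambda\le1$, and put*
$$\Lambda=2^{9d+4},\qquad r_j=r_0\,\lambda^j\Lambda^{-j(j-1)/2}.$$
*Suppose that $r_0,\dots,r_{d-1}$ are positive integers and that $|A_W|\le r_{|W|}$ whenever $d\le|W|\le2d$. Then there are matroid rank functions $F_Y$ on $V$, one for each $Y\subseteq X$, such that:*

*(a) $F_Y(A_x)\le r_1$ for every $x\in Y$.*

*(b) $F_Y(O)=|O|$ if $|O\cap A_U|\le r_{|U|}/2$ for every $U\subseteq Y$ with $|U|<d$.*

*(c) For each $S\subseteq V$, we have $F_{X\setminus\{x\}}(S)=F_X(S)$ for all but at most $2d\,r_0/r_{d-1}$ indices $x$.*

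We will price unions of the sets $A_U$ by inclusion–exclusion, charging $r_{|W|}$ for $A_W$ when $|W|<d$ and its cardinality otherwise. For $d=2$, this is the expression used in [4].

**Definition 1 (Cost and spread).** Write $r(W)=r_{|W|}$, and call $W\subseteq X$ *small* if $|W|<d$. For a family $\mathcal P$ of small sets, put
$$\operatorname{cov}(\mathcal P)=\bigcup_{U\in\mathcal P}A_U,\qquad\operatorname{wt}(\mathcal P)=\sum_{U\in\mathcal P}r(U).$$
Define integers $\mu_{\mathcal P}(U)$ by requiring, for every $W\subseteq X$,
$$\sum_{U\subseteq W}\mu_{\mathcal P}(U)=\mathbf 1[W\text{ contains a member of }\mathcal P].\tag{2}$$
The *cost* of $\mathcal P$ is
$$\operatorname{cost}(\mathcal P)=|\operatorname{cov}(\mathcal P)|+\sum_{W\text{ small}}\mu_{\mathcal P}(W)\big(r(W)-|A_W|\big).$$
The family is *$K$-spread* if $\sum_{U\in\mathcal P,\,U\supseteq C}r(U)\le Kr(C)$ for every $C\subseteq X$. Finally, $\mathcal P\vee\mathcal Q$ is the family of small sets of the form $U\cup U'$ with $U\in\mathcal P$ and $U'\in\mathcal Q$.

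*Proof. (Lemma 1)* Möbius inversion gives $|\mu_{\mathcal P}(W)|\le2^{|W|}$. By inclusion–exclusion, $\mu_{\mathcal P}(W)$ vanishes unless $W$ is a union of members of $\mathcal P$. Passing to the minimal members of a family changes neither its cover nor its cost. The empty family has cost zero. A one-member family $\{C\}$ has cost $r(C)$, and it is $1$-spread because $r_j$ is nonincreasing.

A small set contains members of both $\mathcal P$ and $\mathcal Q$ exactly when it contains a member of $\mathcal P\vee\mathcal Q$. So (2) gives $\mu_{\mathcal P}+\mu_{\mathcal Q}=\mu_{\mathcal P\cup\mathcal Q}+\mu_{\mathcal P\vee\mathcal Q}$ on small sets, and therefore
$$\begin{aligned}\operatorname{cost}(\mathcal P)+\operatorname{cost}(\mathcal Q)={}&\operatorname{cost}(\mathcal P\cup\mathcal Q)+\operatorname{cost}(\mathcal P\vee\mathcal Q)\\&+\big|(\operatorname{cov}\mathcal P\cap\operatorname{cov}\mathcal Q)\setminus\operatorname{cov}(\mathcal P\vee\mathcal Q)\big|.\end{aligned}\tag{3}$$

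*Step 1: sums over spread families.* The definition of $r_j$ gives
$$r(W\cup U)\,r(W\cap U)=r(W)\,r(U)\,\Lambda^{-|W\setminus U|\,|U\setminus W|}.$$
Let $\mathcal P$ be $K$-spread. Grouping its members by their intersection with $W$, we obtain
$$\sum_{U\in\mathcal P}r(W\cup U)\le2^{|W|}K\,r(W),\qquad\sum_{\substack{U\in\mathcal P\\U\not\subseteq W,\ W\not\subseteq U}}r(W\cup U)\le\frac{2^{|W|}K}{\Lambda}\,r(W).\tag{4}$$
If $\mathcal Q$ is $K'$-spread, then $\mathcal P\vee\mathcal Q$ is $4^dKK'$-spread. Indeed, by two applications of (4), its members containing a small set $C$ have total weight at most
$$\sum_{U\in\mathcal P:\ C\cup U\text{ small}}\ \sum_{U'\in\mathcal Q}r(C\cup U\cup U')\le4^dKK'\,r(C).$$
No member contains a set that is not small.

*Step 2: every $2^{4d+2}$-spread antichain $\mathcal P$ has $\operatorname{cost}(\mathcal P)\ge\operatorname{wt}(\mathcal P)/2$.* Write $\mu=\mu_{\mathcal P}$. Since $\mathcal P$ is an antichain, $\mu(U)=1$ for each member $U$. Let $\mathcal U$ be the family of sets of size at most $2d$ that are unions of two or more distinct members. Then
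$$\operatorname{cost}(\mathcal P)=\operatorname{wt}(\mathcal P)+\sum_{W\in\mathcal U\text{ small}}\mu(W)r(W)+\sum_{v\in V}\varepsilon(v),$$
where
$$\varepsilon(v)=\mathbf 1[v\in\operatorname{cov}\mathcal P]-\sum_{W\text{ small}:\ v\in A_W}\mu(W).$$

Fix $v$, and let $Z$ be the union of the members $U$ with $v\in A_U$. Every $W$ contributing a nonzero term to the last sum is a union of such members. If $Z$ is small, then (2) applied to $Z$ gives $\varepsilon(v)=0$.

Otherwise, add such members to $W$ one at a time until it is no longer small. This produces a set $W'\in\mathcal U$ with $|W'|\ge d$ and $v\in A_{W'}$. Each $W'$ has at most $4^d$ subsets, and $|\mu(W)|\le2^d$. In both cases,
$$\varepsilon(v)\ge-8^d\,\big|\{W'\in\mathcal U:|W'|\ge d,\ v\in A_{W'}\}\big|.$$
Summing over $v$ and using $|A_{W'}|\le r(W')$ yields
$$\operatorname{cost}(\mathcal P)\ge\operatorname{wt}(\mathcal P)-8^d\sum_{W\in\mathcal U}r(W).$$

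Each $W\in\mathcal U$ can be built from one member by adding $j\ge1$ further members, none contained in the current union. An added member cannot contain the current union either, because $\mathcal P$ is an antichain. By the second bound in (4), each addition multiplies the total weight of such constructions by at most $4^d\,2^{4d+2}/\Lambda=2^{-3d-2}$. Thus
$$\sum_{W\in\mathcal U}r(W)\le\operatorname{wt}(\mathcal P)\sum_{j\ge1}2^{-(3d+2)j}\le2^{-3d-1}\operatorname{wt}(\mathcal P),$$
which proves the claim.

*Step 3: every $4^{d+1}$-spread family of small subsets of $Y$ can be replaced by a $2$-spread antichain of small subsets of $Y$, without shrinking its cover or increasing its cost.* First pass to the minimal members, obtaining an antichain $\mathcal P$. Suppose the members containing some set $C$ have total weight greater than $2r(C)$. There are at least three of them. Replace them all by $C$, and call the result $\mathcal P'$.

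The set $C$ is properly contained in a member of $\mathcal P$. It is therefore a small subset of $Y$ that contains no member, and $\mathcal P'$ is an antichain. For any $C'$, the weight of the members containing $C'$ does not increase, so $\mathcal P'$ is still $4^{d+1}$-spread. Its cover contains that of $\mathcal P$. By (3),
$$\operatorname{cost}(\mathcal P')=\operatorname{cost}(\mathcal P\cup\{C\})\le\operatorname{cost}(\mathcal P)+r(C)-\operatorname{cost}(\mathcal P\vee\{C\}).$$

By Step 1, $\mathcal P\vee\{C\}$ is $2^{4d+2}$-spread. Every removed member $U$ is minimal in this family, since $U'\cup C\subseteq U$ with $U'\in\mathcal P$ forces $U'=U$. Step 2, applied to the minimal members, now gives $\operatorname{cost}(\mathcal P\vee\{C\})\ge r(C)$. Hence the replacement does not increase the cost. Each replacement reduces the number of members, so repeating it ends in a $2$-spread antichain.

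*Step 4: the rank function.* Define
$$F_Y(S)=\min_{\mathcal P}\Big(\operatorname{cost}(\mathcal P)+|S\setminus\operatorname{cov}\mathcal P|\Big),\tag{5}$$
where $\mathcal P$ ranges over the $2$-spread antichains of small subsets of $Y$, including the empty family. By Step 3, allowing all $4^{d+1}$-spread families gives the same minimum. The function is integer-valued and has increments in $\{0,1\}$. By Step 2, $F_Y(\emptyset)=0$.

Let $\mathcal P,\mathcal Q$ attain (5) for $S,S'$, and let $B,B'$ be their covers. Counting each element separately shows that
$$|S\setminus B|+|S'\setminus B'|\ge|(S\cup S')\setminus(B\cup B')|+|(S\cap S')\setminus(B\cap B')|.$$
Adding (3) gives
$$\begin{aligned}F_Y(S)+F_Y(S')\ge{}&\operatorname{cost}(\mathcal P\cup\mathcal Q)+|(S\cup S')\setminus\operatorname{cov}(\mathcal P\cup\mathcal Q)|\\&+\operatorname{cost}(\mathcal P\vee\mathcal Q)+|(S\cap S')\setminus\operatorname{cov}(\mathcal P\vee\mathcal Q)|.\end{aligned}$$
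The family $\mathcal P\cup\mathcal Q$ is $4$-spread, and $\mathcal P\vee\mathcal Q$ is $4^{d+1}$-spread. The right side is therefore at least $F_Y(S\cup S')+F_Y(S\cap S')$. So $F_Y$ is submodular, and hence a matroid rank function.

For (a), use $\mathcal P=\{\{x\}\}$. For (b), every $\mathcal P$ in (5) satisfies $|O\cap\operatorname{cov}\mathcal P|\le\operatorname{wt}(\mathcal P)/2\le\operatorname{cost}(\mathcal P)$.

For (c), let $\mathcal P$ attain $F_X(S)$. Its weight is at most $2r_0$, so its members involve at most $2d\,r_0/r_{d-1}$ indices. For any other index $x$, the family is also allowed in the minimum defining $F_{X\setminus\{x\}}(S)$. That minimum is over fewer families, so the two values agree. ∎

## 3 Hard instances

We now need a graph with many large independent sets that intersect roughly as random sets would. Every other independent set must be nearly covered by a few of the sets to which we give low rank.

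Fix an integer $d\ge11$, and put $N=2^{d^3}$ and $s=d^2$.

**Lemma 2.** *For arbitrarily large powers of two $T$, there is a graph in $\mathcal C(N^2,2^{s+1}N)$ with $n=2^sNT$ vertices, together with vertex sets $(O_x,A_x)_{x\in X}$, such that $\log\log|X|\ge2\sqrt{\log n}$ and:*

*(a) Each $O_x$ is a maximum independent set and has size $T$.*

*(b) $|A_W|\le3\cdot2^sTN^{1-|W|}$ whenever $1\le|W|\le2d$, and $|O_x\cap A_U|\le3TN^{-|U|}$ whenever $x\notin U$ and $|U|<d$.*

*(c) Every independent set is covered, apart from at most $4^sT/N$ vertices, by at most $2^s$ of the sets $A_x$.*

The vertices will be the accepting views of a local test. We define and analyze the test, and then prove the lemma.

**Construction details.** Let the integer $k$ tend to infinity. Until the end of the proof of Lemma 2, asymptotic notation refers to this limit with $d$ fixed. Put $m=k^2$, and let $\mathbb F$ be a field of characteristic two with
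$$k\sqrt{\log k}\le|\mathbb F|<2k\sqrt{\log k}.$$
Let $X$ be the set of polynomials on $\mathbb F^m$ of total degree at most $k$. By the Schwartz–Zippel lemma, two distinct members agree on at most a $k/|\mathbb F|=o(1)$ fraction of the points.

For an affine line $\ell\subseteq\mathbb F^m$, consider maps $\alpha$ that assign a subset $\alpha(z)\subseteq\mathbb F$ to each $z\in\ell$. Put $\bar\alpha(z)=\sum_{y\in\alpha(z)}y$. Let $E_\ell$ consist of the maps for which $\bar\alpha$ has degree at most $k$ on $\ell$. Because $\mathbb F$ has characteristic two, $E_\ell$ is an $\mathbb F_2$-vector space under pointwise symmetric difference. Its dimension is at most $|\mathbb F|^2$ and is the same for all lines.

A *variable* is a pair $(\ell,h)$, where $h:E_\ell\to\mathbb F_2$ is linear. Let $\nu$ be the number of variables. An *assignment* gives each variable a value in $\mathbb F_2$. Put $t=9d$ and $q=s(t+1)$.

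**Definition 2 (Tests and views).** A random *test* makes the following choices, each uniformly and with fresh randomness:

- a point $z\in\mathbb F^m$ and a function $\varphi:\mathbb F\to[N]$;
- for each $j\in[s]$, a line $\ell_j$ through $z$, a linear map $h_j:E_{\ell_j}\to\mathbb F_2$, and functions $c_{j1},\dots,c_{jt}:[N]\to\mathbb F_2$.

Set $c_{j0}=0$. The test reads the $q$ variables $(\ell_j,h_{ji})$, for $j\in[s]$ and $0\le i\le t$, where
$$h_{ji}(\alpha)=h_j(\alpha)+\sum_{y\in\alpha(z)}c_{ji}(\varphi(y)).$$
A *view* is a pair $(\tau,u)\in[N]\times\mathbb F_2^s$, and $\tau$ is its *tag*. It claims that each $(\ell_j,h_{ji})$ has value $u_j+c_{ji}(\tau)$. An assignment *satisfies* the view if all these claims hold.

For $x\in X$, let $\alpha_{x,\ell}\in E_\ell$ be the map $z\mapsto\{x(z)\}$. The assignment $(\ell,h)\mapsto h(\alpha_{x,\ell})$ satisfies the view
$$\tau=\varphi(x(z)),\qquad u_j=h_j(\alpha_{x,\ell_j})$$
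of every test. We call this *the view of $x$*.

**Decoding an assignment.** We show that, under any assignment, almost all tests have their satisfied tags explained by a short list of polynomials. The first step is a routine list-decoding form of the low-degree test.

**Lemma 3.** *Fix $\eta,\delta>0$, and let $k$ be sufficiently large. Suppose each line $\ell$ carries a random polynomial $P_\ell$ of degree at most $k$. Call $y$ popular at $z$ if $\Pr[P_\ell(z)=y]\ge\eta$ for a uniformly random line $\ell$ through $z$. Then there is a list $L\subseteq X$ with $|L|\le4/\eta$ such that, at all but a $\delta$ fraction of the points $z$, every popular value equals $x(z)$ for some $x\in L$.*

*Proof. (Lemma 3)* We use [13, Theorem 1.5], which gives an absolute constant $\kappa>0$ with the following property. If $g:\mathbb F^m\to\mathbb F$ and fixed line polynomials of degree at most $k$ satisfy
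$$\Pr_{z,\,\ell\ni z}[g(z)=P_\ell(z)]\ge\epsilon>\epsilon_0>(k/|\mathbb F|)^\kappa,$$
then some $x\in X$ agrees with $g$ on at least an $\epsilon-\epsilon_0$ fraction of the points.

Let $L$ consist of those $x$ for which $\Pr[P_\ell=x|_\ell]\ge\eta/2$ on a random line. Any two of these events intersect in probability $o(1)$. If there were $\lfloor4/\eta\rfloor+1$ of them, their union would have probability at least $2-o(1)$. So $|L|\le4/\eta$.

Suppose more than a $\delta$ fraction of the points have a popular value that $L$ does not explain. Let $g$ take such a value at these points, and let $g(z)=z_1^{k+1}$ elsewhere. Some fixed choice of the line polynomials agrees with $g$ with probability at least $\eta\delta$. Hence some $x\in X$ agrees with $g$ on at least an $\eta\delta/2$ fraction. It agrees with $z_1^{k+1}$ on only an $o(1)$ fraction. Thus $x\notin L$, although $x(z)$ is popular at an $\eta\delta/4$ fraction of the points.

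For a random line through $z$, write $\Pr[P_\ell(z)=x(z)]=a(z)+b(z)$, where $a(z)=\Pr[P_\ell=x|_\ell]$. Then $b\ge0$, $\mathbb Eb\le k/|\mathbb F|$ and $\mathbb Ea<\eta/2$. Put $a_0=a-\mathbb Ea$. Two distinct random points of a random line form a uniformly random distinct pair, so their $a_0$-values have nonpositive covariance. By Cauchy–Schwarz,
$$\mathbb Ea_0^2=\mathbb E_\ell\Big[\Pr[P_\ell=x|_\ell]\cdot\mathbb E_{z\in\ell}\,a_0(z)\Big]\le\big(\mathbb Ea_0^2/|\mathbb F|\big)^{1/2}.$$
So $a$ has variance at most $1/|\mathbb F|$. The inequalities of Chebyshev and Markov now show that $a+b\ge\eta$ at only an $o(1)$ fraction of the points, a contradiction. ∎

**Lemma 4.** *For sufficiently large $k$, every assignment $\pi$ has a list $L_\pi\subseteq X$ of size at most $2^{4d+4}$ with the following property. Call a test bad for $\pi$ if $\pi$ satisfies one of its views with a tag outside $\{\varphi(x(z)):x\in L_\pi\}$. A random test is bad with probability at most $\beta=2^{9d}/N$.*

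*Proof. (Lemma 4)* On each line, take the Fourier expansion
$$(-1)^{\pi(\ell,h)}=\sum_{\alpha\in E_\ell}\hat\pi_\ell(\alpha)(-1)^{h(\alpha)}.$$
By Parseval's identity, we may draw $\alpha$ with probability $\hat\pi_\ell(\alpha)^2$. Put $P_\ell=\bar\alpha$. For $\sigma\subseteq\mathbb F$, let $w_z(\sigma)$ be the probability that $\alpha(z)=\sigma$ when $\ell$ is a random line through $z$.

Let $\gamma=2^{-4d}$, and obtain $L_\pi$ from Lemma 3 with $\eta=\gamma/4$ and $\delta=1/N$. Call $y$ *heavy* at $z$ if $w_z(\{y\})\ge\gamma/4$. Every heavy value is popular.

Let $\varphi[\sigma]$ be the set of tags with an odd number of preimages in $\sigma$. Given $z$ and $\varphi$, define the *mass* of a tag by
$$M(\tau)=\sum_{\sigma:\ \varphi[\sigma]=\{\tau\}}w_z(\sigma).$$

*Tags of small mass are rarely satisfied.* Fix $z,\varphi,\tau$ and an index $j$. For fixed $\ell_j,h_j$, averaging the Fourier expansion over $c_{j1}$ gives
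$$b:=\mathbb E_{c_{j1}}(-1)^{\pi(\ell_j,h_{j1})+c_{j1}(\tau)}=\sum_{\alpha:\ \varphi[\alpha(z)]=\{\tau\}}\hat\pi_{\ell_j}(\alpha)(-1)^{h_j(\alpha)}.$$
Consequently $\mathbb E_{\ell_j,h_j}b^2=M(\tau)$.

The claim with $i=0$ forces $u_j=\pi(\ell_j,h_j)$. Given $\ell_j$ and $h_j$, the other $t$ claims then hold independently, each with probability at most $(1+|b|)/2$. Separating the case $|b|>1/2$, the probability that all claims with index $j$ hold is at most $(3/4)^t+4M(\tau)$.

If $M(\tau)\le\gamma$, this is at most $2^{-3d}+2^{2-4d}\le2^{-2d}$. The $s$ indices use independent choices, so some view with tag $\tau$ is satisfied with probability at most $2^{-2ds}=N^{-2}$. A union bound shows that a tag of mass at most $\gamma$ is satisfied with probability at most $1/N$.

*Tags of large mass come from heavy values.* Fix $z$, and let $\varphi$ be random. If $|\sigma|\ne1$, then $\varphi[\sigma]$ is a singleton with probability at most $7/N$. This is clear for $\sigma=\emptyset$. Otherwise choose distinct $y,y'\in\sigma$ and condition on $B=\varphi[\sigma\setminus\{y,y'\}]$. A singleton requires $|B|\le3$. It also requires that $\varphi(y)=\varphi(y')$ or that one of these two tags lies in $B$, which gives the bound.

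Suppose $M(\tau)>\gamma$ but no heavy value has tag $\tau$. Then one of two events occurs.

1. The sets $\sigma$ with $|\sigma|\ne1$ and $|\varphi[\sigma]|=1$ have total weight greater than $\gamma/2$. By Markov's inequality, this has probability at most $14/(\gamma N)$.
2. The non-heavy singletons with some common tag have total weight greater than $\gamma/2$. In that case,
$$\sum_{y\ne y':\ \varphi(y)=\varphi(y')}w_z(\{y\})\,w_z(\{y'\})\ge\frac\gamma2\Big(\frac\gamma2-\frac\gamma4\Big)=\frac{\gamma^2}8.$$
The sum, taken over ordered pairs, has expectation at most $1/N$. So this event has probability at most $8/(\gamma^2N)$.

Outside these events and the exceptional points of Lemma 3, every tag of mass greater than $\gamma$ equals $\varphi(x(z))$ for some $x\in L_\pi$. The probability of a bad test is therefore at most $2/N+22/(\gamma^2N)\le\beta$. ∎

**Sampling the graph.** We keep enough tests to preserve Lemma 4 for all assignments at once, and few enough to bound the degree.

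*Proof. (Lemma 2)* Call a test *regular* if its $q$ variables are distinct and each of its views is the view of at least a $1/(2^{s+1}N)$ fraction of $X$.

We first bound the probability of irregularity. Given $z$ and the lines, the view of any $x$ is uniform. If $x(z)\ne x'(z)$, then the views of $x$ and $x'$ are independent, because $\alpha_{x,\ell_j}$ and $\alpha_{x',\ell_j}$ are distinct nonzero vectors. The fraction of $X$ with a given view therefore has mean $1/(2^sN)$ and variance at most $1/|\mathbb F|$. So the second condition holds with probability $1-o(1)$, and it implies that $\varphi$ is onto.

When $\varphi$ is onto, different functions $c_{ji}$ give different maps $h_{ji}$, as $E_{\ell_j}$ contains every constant map $\alpha\equiv\{y\}$. The lines $\ell_j$ are distinct with probability $1-o(1)$. Altogether, a test is irregular with probability at most $q^22^{-N}+o(1)\le1/16$.

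Put $D=N/2^s$, and choose the power of two $T$ with
$$\frac{\nu D}{64q^2}<T\le\frac{\nu D}{32q^2}.$$
Sample $2T$ tests independently. We need three properties.

1. *At least $T$ tests are regular and share variables with fewer than $D$ other tests.* Each variable read by a random test is uniformly distributed. A given test thus shares variables with at most $2Tq^2/\nu\le D/16$ others in expectation. It fails the stated conditions with probability at most $1/8$. By Markov's inequality, the property holds with probability at least $3/4$.

2. *Every assignment has fewer than $\nu$ bad tests.* For one assignment, the failure probability is at most
$$\binom{2T}{\nu}\beta^\nu\le(2eT\beta/\nu)^\nu\le(D\beta)^\nu\le4^{-\nu}.$$
There are $2^\nu$ assignments, so the property holds with probability $1-o(1)$.

3. *For each $W\subseteq X$ with $1\le|W|\le2d$, at most $3TN^{1-|W|}$ tests give all members of $W$ the same tag.* A single test does so with probability at most $N^{1-|W|}+o(1)$. By Hoeffding's inequality, a fixed $W$ fails with probability $e^{-\Omega(T)}$. There are at least $|\mathbb F|^{2m-2}$ lines, so $\log|X|\le|\mathbb F|^m\log|\mathbb F|=o(T)$. A union bound gives the property with probability $1-o(1)$.

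Fix a sample with all three properties, and keep exactly $T$ tests as in the first. Create one vertex for each view of each kept test. Join two vertices if they belong to the same test or claim different values for a variable. There are $n=2^sNT$ vertices. The neighbors of any vertex belong to at most $D$ tests, so the maximum degree is at most $D\cdot2^sN=N^2$.

Let $O_x$ consist of the views of $x$. Let $A_x$ consist of all views whose tag equals the tag of $x$ in the same test. The views in $O_x$ are satisfied by one assignment, and each test forms a clique. This proves (a), and the third property gives (b). By regularity, $O_x$ for a uniformly random $x$ contains each vertex with probability at least $1/(2^{s+1}N)$, which bounds the fractional chromatic number.

For (c), let $S$ be independent. Its claims are consistent, so some assignment $\pi$ satisfies all of them. A vertex of $S$ outside $\bigcup_{x\in L_\pi}A_x$ belongs to a bad test, and $S$ has at most one vertex in each test. The number of such vertices is less than $\nu<64q^2T/D\le4^sT/N$. Also $|L_\pi|\le2^{4d+4}\le2^s$.

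Finally, $\nu\le|\mathbb F|^{2m}2^{|\mathbb F|^2}$ gives $\log n=O(k^2\log k)$, while $\log|X|\ge\binom{m+k}{k}\ge k^k$. Hence $\log\log|X|\ge2\sqrt{\log n}$ for large $k$. ∎

**Hiding the optimum.** We give low rank to all the sets $A_x$ except one.

*Proof. (Theorem 2)* Choose the largest integer $d$ with $2^{d^3+d^2+1}\le\rho$. For a suitable $\rho_0$, we have $d\ge11$. The graphs of Lemma 2 then belong to $\mathcal C(\Delta,\chi)$. Moreover, with an absolute implied constant,
$$\rho\le2^{O(d^2)}N,\qquad d\le\log^{1/3}\rho.\tag{6}$$

Apply Lemma 1 with
$$r_0=8T,\qquad\lambda=\frac{\Lambda^d(2^sN)^{1/d}}N=\frac{2^{10d^2+5d}}N\le1.$$
The numbers $r_0,\dots,r_{d-1}$ are integer powers of two, and they are integers once $T$ is large. For $j\le2d$ we have $dj\ge j(j-1)/2$, so
$$r_j\ge8T\,(2^sN)^{j/d}N^{-j}.$$
For $d\le j\le2d$ this is at least $8\cdot2^sTN^{1-j}$, and Lemma 2(b) verifies the hypothesis of Lemma 1. For $j<d$ it is at least $8TN^{-j}$, so Lemmas 1(b) and 2(b) give $F_{X\setminus\{x\}}(O_x)=T$. By Lemma 2(a), each objective $F_{X\setminus\{x\}}$ has optimum exactly $T$.

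In contrast, Lemmas 1(a) and 2(c) and subadditivity show that every independent set $S$ satisfies
$$F_X(S)\le2^sr_1+4^sT/N\le2^{12d^2}T/N.\tag{7}$$

Let the objective be $F_{X\setminus\{x\}}$ for a uniformly random $x\in X$. By fixing its random choices, we may assume that the algorithm is deterministic. Answer its queries, of which there are at most $Q=2^{2^{\sqrt{\log n}}}$, according to $F_X$. Let $S$ be its output.

By Lemma 1(c), all but at most $(Q+1)\,2d\,r_0/r_{d-1}$ choices of $x$ give the same answers and the same value on $S$. For these choices, the algorithm returns $S$, and (7) bounds its value. The ratio $r_0/r_{d-1}$ depends only on $d$, while $|X|\ge2^{2^{2\sqrt{\log n}}}$. For large $n$, the remaining choices thus have probability at most $1/N$, and each yields value at most $T$.

The expected value is at most $(2^{12d^2}+1)T/N$. By (6), this is at most $2^{c_0\log^{2/3}\rho}\,T/\rho$ for an absolute constant $c_0$. ∎

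**Conclusion.** With polynomially many value queries and unlimited computation, the guarantee $1/(\Delta+2)$ for monotone submodular selection in a known conflict graph improves to $\Omega(\Delta^{-1/2})$, and no smaller exponent is possible. When the fractional chromatic number is bounded by $\chi\le\sqrt\Delta$, sampling from a fractional coloring is already optimal up to a factor $\chi^{o(1)}$, although it makes no queries. Whether the factor $2^{O(\log^{2/3}\rho)}$ between our bounds can be removed remains open.
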